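# Dimension-Free Weak Coresets and a Faster Approximation Scheme for Metric Min-Sum Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of partitioning $n$ points of an arbitrary metric space into $k$ clusters with the least total distance inside clusters. We give a randomized algorithm that selects $O(k^2\epsilon^{-2}\log^5 n\log^2(1/\epsilon))$ weighted input points whose optimum is within a factor $1\pm\epsilon$ of the original optimum. Any clustering of these points can be lifted to the whole input with a loss of $1+\epsilon$. Both steps take time $n\cdot\mathrm{poly}(k,1/\epsilon,\log n)$. From this we obtain a randomized $(1+\epsilon)$-approximation in time
$$n\cdot\mathrm{poly}(k,1/\epsilon,\log n)+2^{O(k\log^2k/\epsilon^2)}.$$
The previous fixed-parameter bound was doubly exponential in $k$. Assuming the randomized Almost-Exponential Time Hypothesis, the exponent cannot be reduced to $(k/\epsilon^2)^{1-\gamma}$ for any $\gamma>0$, even when $1/\epsilon$ is of the order of a fixed power of $k$.

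## 1 Introduction

**Problem statement and motivation.** In metric $k$-Clustering, also called min-sum clustering, we are given a set $V$ of $n$ points and a metric $\delta$. We must divide $V$ into $k$ clusters, paying $\delta(u,v)$ for each pair $u,v$ placed together. Fernandez de la Vega, Karpinski, Kenyon, and Rabani [9] gave a polynomial time approximation scheme (PTAS) for every fixed $k$. Its running time is $O(n^{3k}f(k,\epsilon))$, where $f$ has a leading factor $\exp((1/\epsilon)^{k^2})$.

We ask how much of the problem can be solved in time polynomial in $k$ and $1/\epsilon$, and how much exhaustive search the rest requires.

**Our results.** Throughout, $k$ and $\epsilon$ are part of the input. Our algorithms are randomized and succeed with constant probability.

First, we reduce any metric instance to a weighted subset of $O(k^2\epsilon^{-2}\log^5n\log^2(1/\epsilon))$ points (Theorem 8). The subset is a *weak coreset*: it preserves the optimum up to $1\pm\epsilon$, and each of its clusterings can be converted into a clustering of $V$ that costs at most $1+\epsilon$ times as much. Construction and conversion take time $n\cdot\mathrm{poly}(k,1/\epsilon,\log n)$. If general polynomial time is allowed, $(k/\epsilon)^{O(1)}$ points suffice (Corollary 13).

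Second, we find a $(1+\epsilon)$-approximation in time $n\cdot\mathrm{poly}(k,1/\epsilon,\log n)+2^{O(k\log^2k/\epsilon^2)}$ (Theorem 11). For fixed $\epsilon$ this is polynomial up to $k=O(\log n/(\log\log n)^2)$. For fixed $k$ the exponential term is $2^{O(1/\epsilon^2)}$.

Third, for all sufficiently large $k$ and sufficiently small $\epsilon$, we show that the problem can encode a gap version of 3SAT on $\Theta(k\log^2k/\epsilon^2)$ variables (Theorem 15). This matches the exponent of our algorithm up to a constant factor. Under the randomized Almost-Exponential Time Hypothesis (Almost-ETH), it excludes time $2^{(k/\epsilon^2)^{1-\gamma}}\mathrm{poly}(n)$, even when $1/\epsilon$ is of the order of a fixed power of $k$ (Corollary 20).

**Related work.** Indyk [13] gave an approximation scheme for $k=2$. The best bound we know of for general $k$ is due to Karthik, Lee, Rabani, Schwiegelshohn, and Zhou [14], who improved [9] to $n^{1+o(1)}2^{2^{O(k\log(k/\epsilon))}}$. They also noted a reduction from gap 3SAT that gives exponent $k/\epsilon$. Karthik and Minzer [15] proved lower bounds with exponent $(k/\epsilon)^{1-\gamma}$ for Euclidean center-based clustering under Almost-ETH. For unrestricted $k$, polynomial time algorithms with roughly logarithmic ratios appear in [2, 3].

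Czumaj and Sohler [6] constructed representations of size $\mathrm{poly}(k\log n)$ that lose a constant factor. Dallal and Krauthgamer [7] constructed coresets of size $(1/\epsilon)^{O(\mathrm{ddim})}k\log n$ for metrics of doubling dimension $\mathrm{ddim}$. Their coresets have the stronger property of preserving the cost of every partition. They defined weak coresets for this problem and asked whether these allow a better dependence on the dimension or on $n$. Theorem 8 and Corollary 13 answer this question.

**Notations.** For weight vectors $\mu,\nu\in\mathbb R_{\ge0}^V$ and a function $f$ on $V$, put
$$|\mu|=\sum_v\mu(v),\qquad\langle\mu,f\rangle=\sum_v\mu(v)f(v),\qquad\delta(\mu,\nu)=\sum_{u,v}\mu(u)\nu(v)\delta(u,v),$$
and $\delta(\mu)=\delta(\mu,\mu)$. Points and sets stand for their indicator vectors, and $\mathbf 1$ is the indicator of $V$. We write $\mathrm{dist}(v,A)=\min_{u\in A}\delta(v,u)$ and $x_+=\max(x,0)$.

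A *fractional clustering* of a weight vector $w$ is a tuple $\mu=(\mu_1,\dots,\mu_k)$ of weight vectors with sum $w$. It is a *partition* if their supports are disjoint. Empty clusters are allowed. We set $\mathrm{cost}(\mu)=\sum_j\delta(\mu_j)$, which counts every pair twice. The least cost of a partition of $w$ is $\mathrm{OPT}(w)$, and $\mathrm{OPT}=\mathrm{OPT}(\mathbf 1)$.

Distinct points may be at distance zero. We assume $2\le k<n$, $0<\epsilon\le1/2$, and $\mathrm{OPT}>0$. (If $\mathrm{OPT}=0$, there are at most $k$ distinct locations, and they can be found in time $O(nk)$.) Arithmetic operations and distance queries have unit cost.

**Comments.** Several ingredients are borrowed.

- The cells of Section 3 combine the successive sampling of Mettu and Plaxton [19] with the ring sampling of Chen [5]. The density-adaptive radii of [7] are the closest relative of Lemma 6.
- The lifting is a Frank–Wolfe iteration [11], in the spirit of the greedy extension of a labeled sample in [12, 18].
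- Section 4 uses exhaustive sampling followed by linear programming, as in [1], and weights points by their distances, as in [10, 13].
- Section 5 replaces a Euclidean norm by a random embedding, a device used for matrix norms in [4].

The main new steps are the prices that control the lifting (Lemma 9), the absence of a factor $\log(1/\epsilon)$ in Lemma 12, and the encoding of Section 5.

Two gaps remain. Our coreset is quadratic in $k$, while the conditional lower bound is almost linear. Also, we do not claim that the factor $\log^2k$ in the exponent is necessary. That would follow from Theorem 15 under randomized Gap-ETH, but ETH and Gap-ETH are reported to have been refuted (see [17, 20]), and we assume neither.

## 2 Properties of Sums of Distances

The first property is a weighted case of [9, Proposition 1]. It follows by summing the triangle inequality over two points of $\mu$ and one point of $\nu$.

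**Proposition 1.** $|\nu|\,\delta(\mu)\le2|\mu|\,\delta(\mu,\nu)$.

**Fact 2.** Let $\mu$ be a fractional clustering of $w$. Sending each $v$ independently to cluster $j$ with probability $\mu_j(v)/w(v)$ gives a partition of expected cost $\mathrm{cost}(\mu)$.

This holds because $\delta(v,v)=0$. In particular $\mathrm{cost}(\mu)\ge\mathrm{OPT}(w)$, and the method of conditional expectations rounds $\mu$ without loss in polynomial time.

Fix a point $c$. For $u$ with $\delta(u,c)>0$, let $\psi_u(v)=(\delta(v,u)-\delta(v,c))/\delta(u,c)$, which lies in $[-1,1]$. For the other $u$, let $\psi_u=0$. Then
$$\delta(v,\mu)=|\mu|\,\delta(v,c)+\sum_u\mu(u)\delta(u,c)\,\psi_u(v).\tag{1}$$
The coefficients of the $\psi_u$ add up to $\delta(c,\mu)$.

**Lemma 3.** Given $\mu$, we can estimate all the numbers $\delta(v,\mu)$ within a factor $1\pm\xi$, with failure probability at most $\beta$, in time $O(n\xi^{-2}\log(n/\beta))$.

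**Proof:** Assume $\mu\ne0$. For $c$ drawn from $\mu/|\mu|$, Proposition 1 gives $\mathbb E\,\delta(c,\mu)=\delta(\mu)/|\mu|\le2\min_v\delta(v,\mu)$. Hence the best of $O(\log(2/\beta))$ draws satisfies $\delta(c,\mu)\le4\min_v\delta(v,\mu)$, except with probability $\beta/2$. If $\delta(c,\mu)=0$, the sum in (1) vanishes. Otherwise estimate it from $O(\xi^{-2}\log(n/\beta))$ points $u$ drawn in proportion to $\mu(u)\delta(u,c)$. By Hoeffding's inequality all $n$ errors are at most $\xi\delta(c,\mu)/4$, except with probability $\beta/2$. □

**Definition 4.** An *envelope* is a function $f(v)=\min_j(\delta(v,\mu_j)+b_j)$, where the minimum has at most $k$ terms, the $\mu_j$ are arbitrary weight vectors, and $b_j\ge0$.

**Lemma 5.** Let $P\subseteq V$. Draw $q\ge Ck\epsilon^{-2}\log^2n\log^2(1/\epsilon)$ independent uniform points of $P$, where $C$ is a large constant. With probability at least $1-1/(100n)$, for every envelope $f$, the averages of $f$ over $P$ and over the sample differ by at most $\epsilon\max_Pf$.

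**Proof:** Envelopes are closed under scaling, so it suffices to treat those with $\max_Pf=1$. On $P$, such an $f$ is a minimum of $k$ functions of the form $\varphi=\min(1,\delta(\cdot,\mu)+b)$. We first cover these functions in the supremum norm on $P$, at a scale $\alpha\le1$.

If $\varphi$ is not identically $1$, choose $c\in P$ with $\delta(c,\mu)+b<1$. By (1),
$$\varphi=\min\bigl(1,\ \min(2,|\mu|\delta(\cdot,c))+\psi+b\bigr),$$
where $\psi$ lies in the convex hull of $0$ and the $\psi_u$. There are at most $n$ choices of $c$. For each choice we approximate the three terms within $\alpha$.

- The functions $\min(2,N\delta(\cdot,c))$ increase pointwise with $N$, and their sums over $P$ lie in $[0,2n]$. So $2n/\alpha+1$ of them suffice.
- We use Maurey's argument for $\psi$. Sample $O(\alpha^{-2}\log n)$ terms from the convex combination. By Hoeffding's inequality, their average is uniformly within $\alpha$ of $\psi$ with positive probability. There are $\exp(O(\alpha^{-2}\log^2n))$ such averages.
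- For $b$, $1/\alpha+1$ values suffice.

The envelopes under consideration therefore have an $\alpha$-net of size $\exp(O(k\alpha^{-2}\log^2n))$.

We finish by chaining. Let $f_0=0$, and let $f_i$ approximate $f$ in the $2^{-i}$-net, for $1\le i\le I=\lceil\log_2(4/\epsilon)\rceil$. The differences $f_i-f_{i-1}$ are bounded by $3\cdot2^{-i}$ and range over $\exp(O(k4^i\log^2n))$ functions. By Hoeffding's inequality, they all have sampling error $O(\sqrt{k/q}\log n)$, except with probability $2^{-i}/(100n)$. The $I$ levels together contribute at most $\epsilon/2$, and so does $f-f_I$. □

## 3 A Weak Coreset for Metric Instances

In this section $\epsilon\le1/50$. We begin by dividing $V$ into a small number of cells, whose diameters can be charged to the cost of any clustering.

**Lemma 6.** In time $O(nk\log^2n)$ we can divide $V$ into $O(k\log^3n)$ cells, and give each cell $P$ a number $r(P)$ at least as large as its diameter, with the following property. Write $r(v)=r(P)$ for $v\in P$, and
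$$\Psi(\omega)=\sum_{u,v}\omega(u)\omega(v)\bigl(r(v)-8\delta(u,v)\bigr)_+ .$$
Then $\Psi(\mathbf 1)\le96\,\mathrm{OPT}$ with probability at least $0.99$.

**Proof:** Start with $V_0=V$. While $n_i=|V_i|>0$, draw a set $A_i$ of $\lceil8k\ln(100n^2)\rceil$ independent uniform points of $V_i$. Remove the $\lceil n_i/2\rceil$ points closest to $A_i$ to obtain $V_{i+1}$. Let $\rho_i$ be the largest distance from a removed point to $A_i$.

With probability at least $0.99$, for every $i$ and every $v\in V_i$, the set $A_i$ hits the $\lceil n_i/(8k)\rceil$ points of $V_i$ nearest to $v$. In that case,
$$\bigl|\{u\in V_i:\delta(u,v)<\mathrm{dist}(v,A_i)\}\bigr|<n_i/(8k)\qquad\text{for all }i\text{ and }v\in V_i.\tag{2}$$

Fix an optimal partition, and let $f^*(v)$ be the sum of the distances from $v$ to its own cluster. Put $\theta_i=\rho_in_i/(8k)$. At least $n_i/2$ points of $V_i$ have $\mathrm{dist}(v,A_i)\ge\rho_i$. At most $n_i/4$ of them belong to clusters that meet $V_i$ in at most $n_i/(4k)$ points. By (2), each of the others has $f^*(v)\ge\theta_i$. Since $n_{i+1}\le n_i/2$,
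$$\sum_in_i\theta_i=\int_0^\infty\sum_{i:\,\theta_i>t}n_i\,dt\le\int_0^\infty8\,\bigl|\{v:f^*(v)>t\}\bigr|\,dt=8\,\mathrm{OPT}.$$

Let $A=\bigcup_iA_i$, $a(v)=\mathrm{dist}(v,A)$, and $B_v=\{u:\delta(u,v)<a(v)/2\}$. Suppose $a(v)>0$, and let $i$ be the last index with $B_v\subseteq V_i$. Then $v\in V_i$, and (2) gives $|B_v|<n_i/(8k)$. Some point of $B_v$ is removed in round $i$, so $\rho_i\ge a(v)/2$. Thus $a(v)|B_v|\le2\theta_i$. At most $n_i$ points $v$ have index $i$, and so
$$\sum_va(v)|B_v|\le16\,\mathrm{OPT}.$$
In particular, $\Delta=\max_va(v)\le16\,\mathrm{OPT}$.

Round $a(v)$ up to a number $\hat a(v)$ in $\{2^{-t}\Delta:0\le t\le\lceil2\log_2n\rceil\}$. A cell consists of the points with the same nearest point of $A$ (ties broken arbitrarily) and the same value of $\hat a$. Set $r=2\hat a$. Then $r(v)\le4a(v)+2\Delta/n^2$, whence
$$\Psi(\mathbf 1)\le4\sum_va(v)|B_v|+2\Delta\le96\,\mathrm{OPT}.$$
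The bounds on time and on the number of cells follow from $|A|=O(k\log^2n)$. □

For any fractional clustering $\mu$ of any $\omega$, we have $\sum_j\mu_j(u)\mu_j(v)\le\omega(u)\omega(v)$. Therefore
$$\sum_j|\mu_j|\langle\mu_j,r\rangle\le8\,\mathrm{cost}(\mu)+\Psi(\omega).\tag{3}$$

The coreset is defined as follows. From each cell $P$, draw $q=\lceil C'k\epsilon^{-2}\log^2n\log^2(1/\epsilon)\rceil$ independent uniform points, where $C'$ is a large constant. Give each draw weight $|P|/q$, and let $w$ be the resulting weight vector.

**Lemma 7.** With probability at least $0.97$ the following holds. Let $\omega$ be any convex combination of $\mathbf 1$ and $w$, let $\mu$ be any fractional clustering of $\omega$, and let $f=\min_{j:\mu_j\ne0}(\delta(\cdot,\mu_j)+b_j)$ with $b_j\ge0$. Then
$$|\langle w,f\rangle-\langle\mathbf 1,f\rangle|\le\epsilon\Bigl(\mathrm{cost}(\mu)+\sum_jb_j|\mu_j|+\mathrm{OPT}\Bigr).$$

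**Proof:** Assume the conclusion of Lemma 6, and let $C_1,\dots,C_k$ be an optimal partition of $V$. By Cauchy–Schwarz and (3),
$$\sum_P|P|^2r(P)\le k\sum_{P,j}|P\cap C_j|^2r(P)\le k\sum_j|C_j|\langle C_j,r\rangle\le104k\,\mathrm{OPT}.$$
We have $\mathbb Ew=\mathbf 1$, and distinct draws are independent. Separating the terms that pair a draw with itself gives
$$\mathbb E\,\Psi(\mathbf 1+w)\le4\Psi(\mathbf 1)+\sum_P|P|^2r(P)/q=O(\mathrm{OPT}).$$
By Markov's inequality, with probability $0.99$ we have $\Psi(\omega)\le\Psi(\mathbf 1+w)=O(\mathrm{OPT})$ for all $\omega$ in the statement.

Apply Lemma 5 to every cell, with an accuracy $\epsilon'$ that is a small constant times $\epsilon$. With probability $0.99$, the left side of the claimed inequality is at most $\epsilon'\sum_P|P|\max_Pf$ for all envelopes $f$.

For $v\in P$ and $\mu_j\ne0$, the triangle inequality gives $\max_Pf\le\delta(v,\mu_j)+b_j+|\mu_j|r(v)$. Multiply by $\mu_j(v)$ and sum over $v$ and $j$. Since $\omega$ gives each cell $P$ total weight $|P|$, inequality (3) yields
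$$\sum_P|P|\max_Pf\le9\,\mathrm{cost}(\mu)+\sum_jb_j|\mu_j|+\Psi(\omega).\qquad\square$$

### 3.1 The Lifting Algorithm

The algorithm transfers a clustering in either direction, so let $(w^0,w^1)$ be $(w,\mathbf 1)$ or $(\mathbf 1,w)$. Its input is a partition $z$ of $w^0$ and a number $U\ge\max(\mathrm{cost}(z),\mathrm{OPT})$. Put
$$\xi=\epsilon^2,\qquad\eta=\xi^2/(18k),\qquad T=\lceil\eta^{-1}\ln(1/\epsilon)\rceil,\qquad\alpha_t=(1-\eta)^t.$$

1. Discard the empty clusters of $z$, and set $\mu^0=z$.
2. For $t=0,\dots,T-1$:

   (a) Let $F_j(v)=\delta(v,\mu^t_j)+\xi U/(k|\mu^t_j|)$, and let $f=\min_jF_j$.

   (b) Using Lemma 3 with accuracy $\xi/3$, send each $v$ to a cluster $j$ with $F_j(v)\le(1+\xi)f(v)$. Let $x^t$ be the resulting partition of $w^1$.

   (c) Set $\mu^{t+1}=(1-\eta)\mu^t+\eta x^t$.
3. Return the fractional clustering $y=(\mu^T-\alpha_Tz)/(1-\alpha_T)$ of $w^1$.

The second term of $F_j$ is a price for entering cluster $j$. The current clustering pays at most $\xi U$ in prices, yet the prices prevent a small cluster from attracting too much weight in one step.

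**Theorem 8.** For every metric instance, one can compute a weight vector $w$ supported on $O(k^2\epsilon^{-2}\log^5n\log^2(1/\epsilon))$ points such that, with probability at least $0.97$:

1. $(1-\epsilon)\mathrm{OPT}\le\mathrm{OPT}(w)\le(1+\epsilon)\mathrm{OPT}$.
2. From any partition $z$ of $w$ one can compute, with probability at least $0.99$, a partition of $V$ of cost at most $(1+\epsilon)\mathrm{cost}(z)$.

Both computations take time $n\cdot\mathrm{poly}(k,1/\epsilon,\log n)$.

The proof rests on the following lemma.

**Lemma 9.** If the conclusion of Lemma 7 holds and all estimates in step 2(b) are accurate, then $\mathrm{cost}(y)\le\mathrm{cost}(z)+23\epsilon U$.

**Proof:** Let $Q_t=\mathrm{cost}(\mu^t)$. We show that $Q_t\le2U$ implies
$$Q_{t+1}\le Q_t+\eta(9\xi+8\alpha_t\epsilon)U.\tag{4}$$

The tuple $\mu^t$ is a fractional clustering of $\omega=\alpha_tw^0+(1-\alpha_t)w^1$. Hence $\langle\omega,f\rangle\le\sum_j\langle\mu^t_j,F_j\rangle\le Q_t+\xi U$. Lemma 7 gives $|\langle w^1,f\rangle-\langle w^0,f\rangle|\le4\epsilon U$. Since $w^1=\omega+\alpha_t(w^1-w^0)$,
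$$\langle w^1,f\rangle\le Q_t+\xi U+4\alpha_t\epsilon U\le3U.$$
By the choice of $x^t$,
$$\sum_j\delta(x^t_j,\mu^t_j)+\frac{\xi U}{k}\sum_j\frac{|x^t_j|}{|\mu^t_j|}\le(1+\xi)\langle w^1,f\rangle\le Q_t+4(\xi+\alpha_t\epsilon)U\le3U.$$
In particular, $|x^t_j|/|\mu^t_j|\le3k/\xi$ for every $j$. Proposition 1 now gives
$$\mathrm{cost}(x^t)\le\sum_j2\frac{|x^t_j|}{|\mu^t_j|}\delta(x^t_j,\mu^t_j)\le\frac{18kU}{\xi}=\frac{\xi U}{\eta}.$$
Substituting these bounds in
$$Q_{t+1}=(1-\eta)^2Q_t+2\eta(1-\eta)\sum_j\delta(x^t_j,\mu^t_j)+\eta^2\mathrm{cost}(x^t)$$
proves (4).

We have $\eta T\le1/\epsilon$ and $\sum_t\eta\alpha_t\le1$. By induction, $Q_t\le\mathrm{cost}(z)+17\epsilon U\le2U$ for all $t\le T$. Finally, $\alpha_T\le\epsilon$, so $y\le\mu^T/(1-\epsilon)$ coordinatewise. Therefore $\mathrm{cost}(y)\le(1+3\epsilon)Q_T\le\mathrm{cost}(z)+23\epsilon U$. □

**Proof of Theorem 8:** Assume the conclusion of Lemma 7. Transfer an optimal partition from $\mathbf 1$ to $w$, with $U=\mathrm{OPT}$. Lemma 9 and Fact 2 give $\mathrm{OPT}(w)\le(1+23\epsilon)\mathrm{OPT}$. If $\mathrm{OPT}(w)\le\mathrm{OPT}$, the opposite transfer, with the same $U$, gives $\mathrm{OPT}(w)\ge(1-23\epsilon)\mathrm{OPT}$.

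Every partition $z$ of $w$ therefore costs at least $\mathrm{OPT}/2$. To lift $z$ we may use $U=2\,\mathrm{cost}(z)$, which we can compute. We obtain $y$ with $\mathrm{cost}(y)\le(1+46\epsilon)\mathrm{cost}(z)$.

By Fact 2 and Markov's inequality, a random rounding of $y$ costs at most $(1+\epsilon)\mathrm{cost}(y)$ with probability at least $\epsilon/2$. Draw $O(1/\epsilon)$ roundings, estimate their costs within $1\pm\epsilon$ by Lemma 3, and keep the best. There are $\mathrm{poly}(k/\epsilon)$ calls to Lemma 3 in all, so we can afford a union bound over them. Dividing $\epsilon$ by a constant completes the proof. □

## 4 A PTAS for Metric Instances

We now cluster the coreset. Multiply its weights by $q$, so that $w$ has positive integer entries on a set $S$ of $s$ points. Assume $\mathrm{OPT}(w)>0$. Fix an optimal partition $z$ of $w$ with nonempty clusters $C_1,\dots,C_k$.

On $S$, let $F_j=\delta(\cdot,z_j)$ and $f=\min_jF_j$. Let $c_j$ be a point minimizing $F_j$, and put $R_j=F_j(c_j)$ and $N_j=|z_j|$.

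**Fact 10.** For $v\in C_j$ we have $F_j(v)=f(v)$. For all $v$ and $j$,
$$F_j(v)\le N_j\delta(v,c_j)+R_j\le3F_j(v).$$

Indeed, moving $v$ from $C_j$ to $C_i$ changes the cost by $2w(v)(F_i(v)-F_j(v))$. The inequalities follow from $|F_j(v)-N_j\delta(v,c_j)|\le R_j\le F_j(v)$.

### 4.1 The k-Clustering Algorithm

Compute the coreset. Run the following steps for every possible guess, skipping guesses for which a step is undefined. Lift the cheapest partition found, using Theorem 8.

1. For each $j$, guess $c_j$, an integer $\hat N_j\in[N_j,(1+\epsilon)N_j]$, and a number $\hat R_j\in[R_j,2R_j]$.
2. Define
$$h_j(v)=\hat N_j\delta(v,c_j)+\hat R_j,\quad g=\min_jh_j,\quad G=\langle w,g\rangle,\quad A_j=\{v\in S:h_j(v)\le6g(v)\}.$$
Let $\mathcal X$ be the polytope of fractional clusterings $x$ of $w$ in which each $x_j$ is supported on $A_j$ and has $|x_j|\le\hat N_j$.
3. Draw $m=\lceil k\ln(72k)/\epsilon^2\rceil$ independent points $u_1,\dots,u_m$, where $u$ has probability $w(u)g(u)/G$. For each $i$, guess the index $j$ with $u_i\in C_j$, among those with $u_i\in A_j$. Set
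$$a_j(v)=\hat N_j\delta(v,c_j)+\frac1m\sum_{i:\,u_i\in C_j}\frac{G}{g(u_i)}\bigl(\delta(v,u_i)-\delta(v,c_j)\bigr).$$
4. Minimize over $x\in\mathcal X$ the convex function
$$\Phi(x)=\sum_j\langle x_j,a_j\rangle+\max_{y\in\mathcal X}\sum_j\bigl(\delta(y_j,x_j)-\langle y_j,a_j\rangle\bigr).$$
Round the minimizer without loss, using Fact 2.

**Theorem 11.** With $\epsilon$ divided by a suitable constant, this algorithm returns a $(1+\epsilon)$-approximation for metric $k$-Clustering with probability at least $0.9$. Its running time is
$$n\cdot\mathrm{poly}(k,1/\epsilon,\log n)+2^{O(k\log^2k/\epsilon^2)}.$$

For the analysis, suppose the guesses are right. Fact 10 gives $F_j\le h_j\le6F_j$. It follows that $f\le g\le6f$, that $G\le6\,\mathrm{OPT}(w)$, and that $z\in\mathcal X$. We measure the error of the estimates $a_j$ by
$$\mathrm{Err}=\max_{y\in\mathcal X}\sum_j\langle y_j,|a_j-F_j|\rangle .$$

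**Lemma 12.** $\mathbb E\,\mathrm{Err}\le48\epsilon G$.

**Proof:** Let $p_j=\langle z_j,g\rangle/G$ be the probability that a draw lies in $C_j$. For $u\in C_j$, Fact 10 gives $|\delta(v,u)-\delta(v,c_j)|\le\delta(u,c_j)\le3g(u)/N_j$. In particular, points with $g(u)=0$ contribute nothing, and the sampled term in $a_j(v)$ has mean $F_j(v)-N_j\delta(v,c_j)$. Thus
$$a_j(v)-F_j(v)=(\hat N_j-N_j)\delta(v,c_j)+\frac{3G}{N_j}Y_j(v).$$
Here $Y_j(v)$ is the centered average of $m$ independent variables in $[-1,1]$, each of which vanishes unless its draw lies in $C_j$.

On $A_j$ the first term is at most $6\epsilon g(v)$. Hence $\mathrm{Err}\le6\epsilon G+6G\sum_jE_j$, where
$$E_j=\max_{y\in\mathcal X}\frac{\langle y_j,|Y_j|\rangle}{2N_j}.$$

Every $|Y_j(v)|$ is at most $p_j$ plus the fraction of draws in $C_j$. Since $|y_j|\le2N_j$, we get $\mathbb EE_j\le2p_j$. The indices with $p_j\le\epsilon/k$ therefore contribute at most $2\epsilon$ to $\sum_j\mathbb EE_j$.

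Consider an index with $p_j>\epsilon/k$. On $A_j$ we have $R_j\le6g$, so $A_j$ has weight at most $6G/R_j$. Proposition 1 gives $p_j\le6\delta(z_j)/G\le12N_jR_j/G$. So $A_j$ has weight at most $72N_j/p_j$.

The inequality $e^x\le1+x+x^2$ for $|x|\le1$ yields $\mathbb Ee^{\theta|Y_j(v)|}\le2e^{p_j\theta^2/m}$ for $0<\theta\le m$. Also $|Y|\le\tau+e^{\theta(|Y|-\tau)}/\theta$ for any $\tau\ge0$. Consequently,
$$\mathbb EE_j\le\tau+\frac{72}{p_j\theta}\exp(p_j\theta^2/m-\theta\tau).$$
Put $\Lambda_j=\ln(72/p_j)$, and choose $\theta=\min(m,\sqrt{m\Lambda_j/p_j})$ and $\tau=\Lambda_j/\theta+p_j\theta/m$. Then
$$\mathbb EE_j\le\tau+1/\theta\le3\sqrt{p_j\Lambda_j/m}+2\Lambda_j/m.$$

The entropy of $(p_j)$ is at most $\ln k$, so $\sum_jp_j\Lambda_j\le\ln(72k)$. By Cauchy–Schwarz,
$$\sum_j\mathbb EE_j\le2\epsilon+3\sqrt{\frac{k\ln(72k)}m}+\frac{2k\ln(72k/\epsilon)}m\le7\epsilon.\qquad\square$$

**Proof of Theorem 11:** Taking $y=x$ in the definition of $\Phi$ shows that $\Phi(x)\ge\mathrm{cost}(x)$ on $\mathcal X$. Since $\delta(y_j,z_j)=\langle y_j,F_j\rangle$, we also have $\Phi(z)\le\mathrm{OPT}(w)+2\,\mathrm{Err}$. By Lemma 12 and Markov's inequality, step 4 produces a partition of cost $(1+O(\epsilon))\mathrm{OPT}(w)$ with probability $0.99$. Theorem 8 then gives the approximation guarantee.

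For the running time, take $\hat N_j$ of the form $\lfloor(1+\epsilon)^i\rfloor$. The sum $R_j$ is within a factor $s$ of its largest term, so we can take $\hat R_j=2^iw(u)\delta(u,c_j)$ with $u\in S$ and $0\le i\le\lceil\log_2s\rceil$. Step 1 thus has $(k\log n/\epsilon)^{O(k)}$ guesses. Step 3 has at most $k^m$.

Step 4 becomes a linear program when the inner maximum is dualized. The coefficients $\delta(u,v)$ and $a_j(v)$ with $u,v\in A_j$ are at most $12G$ in absolute value, because the weights are at least $1$. Rounding them to multiples of $\epsilon G/|w|^2$ changes $\Phi$ by at most $3\epsilon G$. After scaling they are integers of $O(\log(|w|/\epsilon))$ bits, so the program is solved in time $\mathrm{poly}(k,1/\epsilon,\log n)$.

The search therefore takes time $H\cdot(\log n)^{O(k)}$, with $H=2^{O(k\log^2k/\epsilon^2)}$. This is at most $H^2+(\log n)^{O(k)}$. Finally, $(\log n)^{O(k)}\le n+k^{O(k)}$, as one sees by comparing $\log n$ with a large multiple of $k^2$. □

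The usual passage from a fixed-parameter algorithm to a kernel removes the dependence of the coreset on $n$.

**Corollary 13.** The two guarantees of Theorem 8 can be met, with constant probability, by a coreset of $(k/\epsilon)^{O(1)}$ points. Construction and lifting take time $\mathrm{poly}(n,1/\epsilon)$.

**Proof:** If $\log n\le k\log^2k/\epsilon^2$, use Theorem 8. Otherwise Theorem 11 finds a $(1+\epsilon/4)$-approximate partition in polynomial time. Take $k+1$ points at positive mutual distances. Give them a common weight that makes their optimum equal to the cost of this partition, up to a factor $1\pm\epsilon/4$. The lifting returns the stored partition. □

## 5 A Lower Bound for Metric Instances

A *$(d,\theta)$-gap formula* is a 3-CNF formula in which every variable occurs in at least one and at most $d$ clauses, with the following promise. Either it is satisfiable, or every assignment violates at least a $\theta$ fraction of its clauses. We use Dinur's PCP theorem with the standard degree reduction.

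**Theorem 14 ([8, 21]).** There are constants $d\ge1$ and $\theta\in(0,1)$, and a polynomial time reduction that maps a 3-CNF formula with $m$ clauses to an equisatisfiable $(d,\theta)$-gap formula with $m(\log m)^{O(1)}$ variables.

### 5.1 The Reduction

Fix $d$ and $\theta$, and define the constants $\lambda=1/\lceil12d^2/\theta\rceil$ and $\zeta=\lambda\theta/240$. We take $k$ large and $\epsilon$ small in terms of these constants. Let $\ell=\lfloor(\log_2k)/3\rfloor$ and $t=\sqrt{2\ln k}$. Choose an integer $B$ such that
$$\tau=t/\sqrt B\in[775\epsilon/\zeta,\ 1550\epsilon/\zeta].$$
Then $\ell kB=\Theta(k\log^2k/\epsilon^2)$. Let $M=Ck^2B\ell/\lambda$, where $C$ is a large integer constant. The *mass* of a set of points is its size divided by $M$.

The idea is that each cluster holds about $B$ blocks of $\ell$ variables, and the cluster chosen by a block encodes its assignment. Points carrying random signs then reward a clause for joining one of its blocks, at the scale $\tau=\Theta(\epsilon)$.

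Given a gap formula with at most $\ell kB$ variables, we proceed as follows.

1. Take disjoint copies of the formula until there are between $\ell kB/2$ and $\ell kB$ variables. Add unused variables to reach $\ell kB$, and divide the variables into $kB$ *blocks* of size $\ell$. Each block meets at most $d\ell$ clauses. Let $m$ be the number of clauses, and put $\kappa=\lambda m/(\ell kB)$. Then $\lambda/6\le\kappa\le\lambda d\le1/12$.
2. For each block $a$, choose an independent uniformly random function $h_a:\{0,1\}^\ell\to[k]$. The block *permits* the indices in the range of $h_a$. A clause *permits* $h_a(\sigma)$ whenever the assignment $\sigma$ to block $a$ satisfies one of its literals.
3. Create $M/B$ points for each block and $\lambda M/(\ell B)$ points for each clause. These are the *formula points*. Each formula point $v$ has a vector $\chi_v\in\{0,1\}^{kB}$, which indicates its block, or the at most three blocks that its clause meets. Add *fillers* so that formula points and fillers have total mass $2k$.
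4. Create $kM$ *probes*. Each probe $u$ has an independent uniform vector $\xi_u\in\{-1,1\}^{kB}$. Create also $k$ groups of $30M$ *anchors*.
5. Define the distances between distinct points by the following table.

| Pair | Distance |
|---|---|
| two anchors in the same group | $0$ |
| two anchors in different groups | $2$ |
| anchor of group $j$, formula point that does not permit $j$ | $5/4$ |
| any other pair with one anchor | $1$ |
| two probes | $7/4$ |
| probe $u$, formula point $v$ | $3/2-\langle\xi_u,\chi_v\rangle/8$ |
| any other pair | $3/2$ |

Anchors in one group are copies of one point, and all other distances lie in $[1,2]$. So the triangle inequality holds.

**Theorem 15.** For all $d\ge1$ and $\theta\in(0,1)$ there are $k_0,\epsilon_0,c>0$ with the following property. Given $k\ge k_0$, $\epsilon\le\epsilon_0$, and a $(d,\theta)$-gap formula with at most $ck\log^2k/\epsilon^2$ variables, a randomized algorithm outputs a metric instance and a number $D$ in time $\mathrm{poly}(k/\epsilon)$. With probability at least $0.9$, we have $\mathrm{OPT}\le D$ if the formula is satisfiable, and $\mathrm{OPT}>(1+\epsilon)D$ otherwise.

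Call a partition *anchored* if cluster $j$ contains all of anchor group $j$, for every $j$.

**Lemma 16.** Some optimal partition is anchored.

**Proof:** With the other points fixed, the cost is affine in the distribution of one anchor group among the clusters. So some optimal partition splits no group. Suppose that two groups share a cluster. Then some cluster $X$ has no anchors.

By optimality, any $v\in X$ satisfies
$$|X|-1\le\delta(v,X)\le\delta(v,V)/k\le\tfrac54\cdot30M+2\cdot3M.$$
Hence $|X|<48M$. Move one of the two groups to $X$. Each moved anchor saves at least $60M$ and pays at most $\frac54|X|<60M$, which contradicts optimality. Thus each cluster has one group, and we can renumber the clusters. □

Consider an anchored partition. In cluster $j$, let $p_j$ be the mass of the probes and $L_j$ the mass of all points other than anchors. Let $b$ be the total mass of formula points in clusters that they do not permit. Put
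$$Z_j=\frac1M\sum_{\text{probes }u\text{ in }j}\xi_u,\qquad W_j=\frac BM\sum_{\text{formula points }v\text{ in }j}\chi_v,\qquad\Pi=\frac1B\sum_j\langle Z_j,W_j\rangle.$$
Adding up the table, and using $\sum_jp_j=k$ and $\sum_jL_j=3k$, gives
$$\mathrm{cost}=\frac{M^2}4\Bigl(775k-\frac{19k}M-\mathrm{val}\Bigr),\qquad\mathrm{val}=\Pi-60b-\sum_j(p_j-1)^2-6\sum_j(L_j-3)^2.\tag{5}$$

**Lemma 17.** If the formula is unsatisfiable, then with probability at least $0.9$ every anchored partition has $\mathrm{val}\le\tau k(1+\kappa-8\zeta)$.

**Proof:** We bound the vectors $W_j$ first, and then the vectors $Z_j$.

Call a clause *clean* if the at most $3\cdot2^\ell$ values $h_a(\sigma)$, over its blocks $a$ and all $\sigma$, are distinct. A clause fails to be clean with probability at most $5k^{-1/3}$. For large $k$, with probability $0.99$ at most $\theta m/6$ clauses are not clean. Put $y_j=\|W_j\|_2/\sqrt B$ and $Y=\sum_jy_j^2$. We claim that in this case
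$$Y\le k\bigl(1+2\kappa(1-\theta/2)+\lambda^2d^2\bigr)+6b.\tag{6}$$

The function $Y-6b$ is convex in the distributions of the blocks and clauses among the clusters. So we may assume that the points of each block, and of each clause, stay together. A *match* is a pair consisting of a clause and a block that it meets, placed in the same cluster. If block $a$ takes part in $e_a$ matches, then
$$\sum_jW_j(a)^2\le1+2\lambda e_a/\ell+\lambda^2d^2.$$

Suppose that $n_1$ blocks and $n_2$ clauses are in clusters they do not permit, so that $b=(n_1+\lambda n_2/\ell)/B$. They take part in at most $d\ell n_1+3n_2$ matches. The clauses that are not clean take part in at most $\theta m/2$.

To count the remaining matches, give each block $a$ an assignment $\sigma$ such that $h_a(\sigma)$ is its cluster, if there is one. Assign the other blocks arbitrarily. For a clean clause in a permitted cluster, the index of the cluster determines a unique pair $(a,\sigma)$, and this $\sigma$ satisfies the clause. So the clause has at most one remaining match, and if it has one, our assignment satisfies it. There are therefore at most $(1-\theta)m$ remaining matches. Summing over the blocks proves (6).

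Next we claim that, with probability $0.99$,
$$\frac1M\sum_{\text{all probes }u}(\langle\xi_u,x\rangle-t)_+\le1\qquad\text{whenever }\|x\|_2\le1.\tag{7}$$
For fixed $x$, Hoeffding's inequality bounds the mean of the left side by $k\int_t^\infty e^{-s^2/2}ds\le1/t\le1/2$. Now use symmetrization and the contraction principle [16, Chapters 4 and 6]; the latter allows a 1-Lipschitz function to be removed from a Rademacher supremum. With independent signs $\varepsilon_u$, the expected supremum over $x$ of the left side minus its mean is at most
$$\frac2M\,\mathbb E\Bigl\|\sum_u\varepsilon_u\xi_u\Bigr\|_2\le2k\sqrt{B/M}\le2/\sqrt C.$$
This supremum is nonnegative, as $x=0$ shows, so Markov's inequality proves (7).

By (7), $\|Z_j\|_2\le tp_j+1$ for every partition. Since $1/t+\tau/2\le\zeta$, we get
$$\begin{aligned}\Pi&\le\tau(1+1/t)\sum_jy_j+\tau\sum_j(p_j-1)y_j\\&\le\tau(1+1/t)\frac{k+Y}2+\frac{\tau^2Y}4+\sum_j(p_j-1)^2\ \le\ \tau(1+\zeta)\frac{k+Y}2+\sum_j(p_j-1)^2.\end{aligned}$$
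Substitute (6). The resulting term $3\tau(1+\zeta)b$ is at most $60b$. Moreover, $\kappa\theta/2-\lambda^2d^2/2\ge\lambda\theta/24=10\zeta$. Hence
$$\mathrm{val}\le\tau k(1+\zeta)(1+\kappa-10\zeta)\le\tau k(1+\kappa-8\zeta).\qquad\square$$

For satisfiable formulas we need a standard estimate, whose proof we include.

**Lemma 18.** Let $B'\ge B/2$, and let $X_1,\dots,X_k$ be independent sums of $B'$ uniform signs. For large $k$ and small $\tau$, we have $\mathbb E\max_jX_j\ge(1-\zeta)t\sqrt{B'}$.

**Proof:** Put $x=(1-\zeta/3)t$ and $\beta=x/\sqrt{B'}\le2\tau$. If the signs are biased to have mean $\beta$, Chebyshev's inequality gives $|X_1-x\sqrt{B'}|\le2\sqrt{B'}$ with probability at least $3/4$. On this event, the ratio of the uniform probability to the biased probability is
$$(1-\beta^2)^{-B'/2}e^{-X_1\operatorname{artanh}\beta}\ge\exp\bigl(x^2/2-(x^2+2x)(1+\beta^2)\bigr)\ge k^{-1+\zeta/3}.$$
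So $\max_jX_j\ge(x-2)\sqrt{B'}$ with probability at least $1-\exp(-\frac34k^{\zeta/3})$. The negative part of the maximum has mean at most $\mathbb E|X_1|\le\sqrt{B'}$. The claim follows for large $k$. □

**Lemma 19.** If the formula is satisfiable, then with probability at least $0.9$ some anchored partition has $\mathrm{val}\ge\tau k(1+\kappa-6\zeta)$.

**Proof:** Fix a satisfying assignment $(\sigma_a)$. Put block $a$ in cluster $h_a(\sigma_a)$, and put each clause with a block that satisfies it. Then $b=0$.

Let $S_j$ be the set of blocks in cluster $j$. Since $B=2\ln k/\tau^2$ and $\tau$ is small, Chernoff's bound gives $(1-\zeta)B\le|S_j|\le(1+\zeta)B$ for all $j$, with probability $0.99$. Condition on such a choice of the functions $h_a$. The formula points in each cluster have mass at most $(1+\lambda d)(1+\zeta)\le2$. Use the fillers to raise this mass to exactly $2$.

Choose subsets $S'_j\subseteq S_j$ of size $B'=\lceil(1-\zeta)B\rceil$. Send a probe with vector $\xi$ to the cluster $J$ that maximizes $X_j=\sum_{a\in S'_j}\xi(a)$, breaking ties uniformly at random. Let $H=\mathbb E\max_jX_j$. By symmetry, and because $\mathbb E\xi(a)=0$,
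$$\mathbb E[\xi(a)\mathbb 1_{J=j}]=\begin{cases}H/(kB')&a\in S'_j,\\-H/(k(k-1)B')&a\in S'_i\text{ for some }i\ne j,\\0&\text{otherwise.}\end{cases}$$

Our placement gives $\sum_j\sum_{a\in S_j}W_j(a)\ge kB(1+\kappa)$. Also $\sum_jW_j(a)\le2$ for each block $a$, and at most $\zeta kB$ blocks lie outside the sets $S'_j$. Lemma 18 gives $H/B'\ge(1-\zeta)\tau$. Therefore
$$\mathbb E\,\Pi\ge\frac H{B'}\,k\Bigl(1+\kappa-2\zeta-\frac2{k-1}\Bigr)\ge\tau k(1+\kappa-5\zeta).$$

The variable $\Pi$ is a sum of $kM$ independent terms, each at most $6/M$ in absolute value. Its variance is thus at most $36k/M$. Since $L_j-3=p_j-1$, the quadratic penalties in (5) have total mean at most $7k/M$. We have $M\ge Ck^2B$ and $\tau\ge B^{-1/2}$. For large $C$, the deviation of $\Pi$ and the penalties therefore add up to at most $\zeta\tau k$, with probability $0.99$. □

**Proof of Theorem 15:** By (5) and Lemmas 16, 17 and 19, the lower bound on $\mathrm{OPT}$ for unsatisfiable formulas exceeds the upper bound for satisfiable formulas by a factor of at least $1+2\zeta\tau/775\ge1+2\epsilon$. Take for $D$ a rational number slightly above the latter bound. The instance has $n=33kM=\mathrm{poly}(k/\epsilon)$ points. To make all distances positive, replace the zeros by $1/n^2$. This changes every cost by at most $1$, which is negligible compared with $\epsilon D$. □

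Almost-ETH was proposed by Manurangsi [17]. We use its randomized form, stated in terms of clauses: for no $\gamma>0$ can a bounded-error algorithm decide 3SAT with $m$ clauses in time $O(2^{m^{1-\gamma}})$. Let $k_0$ and a rational $\epsilon_0$ be given by Theorem 15 for the constants of Theorem 14.

**Corollary 20.** Assume randomized Almost-ETH, and fix $\gamma\in(0,1)$. Restrict the parameters in either of two ways: $\epsilon=\epsilon_0/\lceil k^\rho\rceil$ for a fixed rational $\rho\ge0$, or $k\ge k_0$ fixed and $\epsilon$ variable. Under either restriction:

1. No bounded-error algorithm gives a $(1+\epsilon)$-approximation for metric $k$-Clustering in time $2^{(k/\epsilon^2)^{1-\gamma}}\mathrm{poly}(n)$.
2. No bounded-error algorithm running in time $\mathrm{poly}(n,1/\epsilon)$ constructs weak coresets of size $(k/\epsilon^2)^{1-\gamma}(\log n)^{O(1)}$.

**Proof:** Theorem 14 turns a formula with $m$ clauses into a gap formula with $N=m(\log m)^{O(1)}$ variables. Under either restriction we can choose $k$ and $\epsilon$ with $k/\epsilon^2=\Theta(N)$, large enough for Theorem 15 to apply. Then $n=\mathrm{poly}(N)$. An algorithm as in the first assertion would decide satisfiability in time $2^{O(N^{1-\gamma})}$, contrary to the hypothesis.

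For the second assertion, the same argument applies to the instance built with accuracy $4\epsilon$. (We may assume that $\epsilon_0$ was chosen small enough to allow this.) A coreset of $s$ points can be solved exactly in time $k^s\mathrm{poly}(s)$, and its optimum distinguishes the two cases. This decides satisfiability in time $2^{N^{1-\gamma}(\log N)^{O(1)}}$, again a contradiction. □
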